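# Limits of Neural Scaling Laws for Error-Function Committee Machines of Any Width with Power-Law Data Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural scaling laws are usually derived for a particular training algorithm. Worschech and Rosenow found that one-pass stochastic gradient descent learns a soft committee machine from $p$ examples with error proportional to $p^{-\beta/(1+\beta)}$ when the Gaussian inputs have covariance eigenvalues proportional to $i^{-1-\beta}$. We study how far any algorithm can improve on this law. Our teacher has $M$ error-function neurons with independent Gaussian weights, and the input dimension is at least a constant multiple of $p$. For exact labels and every $\beta>0$, we prove that the mean generalization error of every algorithm is at least a constant times
$$p^{-\beta}\exp\Big[(c_\beta+o(1))\,(\log\min(M,p))^{\frac{1+\beta}{1+2\beta}}\Big],$$
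where $c_\beta$ is explicit and $o(1)\to0$ as $\min(M,p)\to\infty$. For $\beta<1$ we prove a matching upper bound, with the same $c_\beta$. In that range, a teacher of width $M\le p$ costs less than any power of $M$ but more than any power of $\log M$. With Gaussian label noise of fixed variance, the optimal exponent is $\beta/(1+\beta)$ for every $\beta>0$. We also find the leading correction to the power-law spectrum of the error-function kernel.

## 1 Introduction

The test error of large neural networks often falls as a power of the number of training examples (Hestness et al., 2017; Kaplan et al., 2020). Solvable models trace this behavior to power laws in the spectrum of the data. The exponent of such a model reflects both the task and the optimizer. To separate the two, one needs the smallest error that any learning rule can achieve.

**Scope of Study.** We work in the student-teacher model of Worschech & Rosenow (2024), with all covariance eigenvalues distinct. They derive the law $\epsilon_g\propto p^{-\beta/(1+\beta)}$ for one-pass stochastic gradient descent with linear activations and a small learning rate. For error-function activations, they support the same law by a linearization around the specialized state and by simulations. We keep their data and their non-linear teacher, and allow the student to be an arbitrary function of the training set. Our bounds are uniform in the teacher width $M$.

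**Linear vs. Non-Linear Teachers.** For a linear Gaussian teacher, $p$ exact labels fix $p$ linear combinations of the weights, so a dimension count gives an error of at least order $p^{-\beta}$. This argument fails for a committee machine. The teacher is not a Gaussian process, and a single real number that depends non-linearly on the weights could in principle encode many of them. The non-linearity also creates modes of every polynomial degree, and the degree that dominates the error grows with $M$ and $p$.

Let $N$ be the input dimension, $m=\min(M,p)$, and $\Psi(m)=c_\beta(\log m)^{(1+\beta)/(1+2\beta)}$, with $c_\beta$ given in Eq. (2). Our main **contributions**, for $N$ at least a constant multiple of $p$, are:

- For exact labels and every $\beta>0$, no algorithm has mean error below the order $p^{-\beta}e^{(1-o(1))\Psi(m)}$ (Theorem 1).
- For $0<\beta<1$, the Bayes-optimal student attains the order $p^{-\beta}e^{(1+o(1))\Psi(m)}$ (Theorem 2). At fixed width the optimal error is therefore $\Theta(p^{-\beta})$. This range contains the value $\beta\approx0.3$ that Worschech and Rosenow estimate for CIFAR-5m.
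- For Gaussian label noise of fixed variance and every $\beta>0$, the exponent $\beta/(1+\beta)$ is optimal. We determine the dependence on width to the same accuracy, apart from a factor $\log p$ (Theorem 3).
- The $j$-th eigenvalue of the infinite-width error-function kernel is $j^{-1-\beta}e^{(1+o(1))\Psi(j)}$ for $j\le N$. For exact labels and $\beta<1$, we quantify how much the optimal student gains over all kernel methods (Theorem 4).

## 2 Related work

**Scaling Laws for Linear and Kernel Models.** For Gaussian processes, the tail sum of the kernel eigenvalues bounds the error from below (Micchelli & Wahba, 1981). The noiseless rate $p^{-\beta}$ and its crossover to a slower noisy rate are familiar from linear, kernel and random feature models (Bordelon et al., 2020; Cui et al., 2021; Maloney et al., 2022). The two exponents are thus expected. What we add are bounds over all algorithms for a non-linear teacher of any finite width, and the dependence of the amplitude on that width.

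Wortsman & Loureiro (2025) study the spectra of polynomial kernels on power-law Gaussian data. The closest spectral result is that of Paquette et al. (2026). For a polynomial activation of degree $k$, they obtain eigenvalues of order $(\log^{k-1}j/j)^{1+\beta}$, and they leave open the summation of these corrections for non-polynomial activations. Theorem 4 carries out this summation for the error function. It concerns the infinite-width kernel, whereas their theorem concerns a finite random feature matrix.

**Bayes-Optimal Learning of Two-Layer Networks.** Optimal learning of committee machines with isotropic inputs was analyzed by Schwarze (1993) and Aubin et al. (2018). Nguyen & Barbier (2026) and Defilippis et al. (2026) study optimal scaling laws in which the power law lies in the strengths of the teacher's features. Here all teacher neurons have equal output weight, and the power law lies in the data.

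**Methods.** Bounding the risk through information and entropy is standard for noisy labels (Yang & Barron, 1999; Jeon & Van Roy, 2022). That unresolved directions act as noise is known from linear regression (Bartlett et al., 2020), and Lemma 1 is a non-linear version of this idea. Comparing the teacher with a posterior draw is the Gibbs learning argument (Haussler et al., 1994). Our mode count is a weighted form of the count of unordered factorizations (Oppenheim, 1927), and its upper bound uses Rankin's trick.

## 3 Setup

**Dataset.** We express inputs in the eigenbasis of the covariance matrix and absorb the factor $1/\sqrt N$ of the pre-activations into them. With $a=1+\beta$ and $z\sim\mathcal N(0,I_N)$, an input has coordinates
$$x_i=\sqrt{\lambda_i}\,z_i,\qquad \lambda_i=\lambda_1i^{-a},\qquad \sum_{i=1}^N\lambda_i=1 .$$
This is the case $L=N$ of Worschech & Rosenow (2024). As $N$ grows, $\lambda_1$ decreases to $\lambda_*=(\sum_{i\ge1}i^{-a})^{-1}$.

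**Student-Teacher Setup.** The teacher is
$$\zeta(x)=\frac1{\sqrt M}\sum_{n=1}^M g(B_n\cdot x),\qquad g(y)=\operatorname{erf}(y/\sqrt2),\tag{1}$$
with independent $B_n\sim\mathcal N(0,I_N)$. This is the normalization used in their appendices. For a weight vector $B$ we put $w_i=\sqrt{\lambda_i}B_i$, so that $B\cdot x=w\cdot z$.

The training set consists of independent inputs $X=(x^1,\dots,x^p)$ and labels $Y^\mu=\zeta(x^\mu)$. Label noise appears only in Section 6.1. A student is any function $\sigma$ computed from $(X,Y)$, possibly with independent randomness. Its generalization error is $\epsilon_g=\frac12\mathbb E_x(\sigma(x)-\zeta(x))^2$. We write $\langle\epsilon_g\rangle$ for the average over the teacher, the training set and the student's randomness, and
$$\epsilon^*(p,M)=\inf_{\text{students}}\langle\epsilon_g\rangle .$$

**Scaling Function.** Define
$$s=\frac1a,\qquad\theta=\frac1{2-s}=\frac{1+\beta}{1+2\beta},\qquad c_\beta=(1+2\beta)\,\lambda_*^{\frac1{1+2\beta}},\qquad\Psi(m)=c_\beta(\log m)^\theta .\tag{2}$$
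For a logarithmic scale $\ell>0$ we put $\kappa=(\lambda_*^s\ell)^\theta$. Then $\kappa^{2-s}=\lambda_*^s\ell$ and $a(2-s)\kappa=c_\beta\ell^\theta$.

Constants $c,C>0$ may change from line to line. They depend on $\beta$ and on parameters declared fixed, but never on $M$, $p$ or $N$.

**Hermite Modes.** Let $h_\nu$ be the orthonormal Hermite polynomials of a standard Gaussian vector $G$. For a fixed vector $v$ and $\varsigma=\sqrt{1+|v|^2}$, we have $\mathbb E\,g(y+v\cdot G)=g(y/\varsigma)$. Gaussian integration by parts then gives
$$g^{(j)}(y+v\cdot G)=\sum_\nu\varsigma^{-j-|\nu|}\,g^{(j+|\nu|)}(y/\varsigma)\,\frac{v^\nu}{\sqrt{\nu!}}\,h_\nu(G).\tag{3}$$
For scalar $G$, we have $g'(y)=\sqrt{2/\pi}\,\mathbb E e^{\mathrm iyG}$ and $\mathbb E|G|^k\le\sqrt{k!}$. Also $((k-1)!!)^2\ge k!/(k+1)$ for even $k$. Hence
$$\sup_y g^{(k)}(y)^2\le k!\quad(k\ge0),\qquad g^{(k+1)}(0)^2\ge\frac{k!}{2(k+1)}\quad(k\text{ even}).\tag{4}$$
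For a set $A$ of indices, $z^A=\prod_{i\in A}z_i$, and likewise for $B^A$ and $\lambda^A$.

## 4 Lower bound for every student

### 4.1 Information in exact labels

Let $B_{\le d}$ collect the first $d$ coordinates of all teacher vectors, and $B_{(d,2d]}$ the next $d$. Consider the conditional mutual information
$$\mathcal I_d=I\big(B_{(d,2d]};Y\mid X,B_{\le d}\big).$$

**Lemma 1.** *There is $C_1\ge1$, depending only on $\beta$, such that exact labels satisfy*
$$\mathcal I_d\le C_1\,p\,\big(1+\log\max(1,p/d)\big)\qquad\text{whenever } N\ge4\max(d,p).$$

The proof, in Appendix A.1, uses the fact that a common shift of all pre-activations moves the output monotonically. The average teacher vector, restricted to weak input directions, supplies such a shift and acts as internal noise.

### 4.2 Counting non-linear modes

Roughly speaking, a mode $z^A$ of degree $k$ has variance $k!\,\lambda^A$, and there are $e^\ell\ell^k/(k!)^2$ sets whose indices have product near $e^\ell$. These two factors balance at $k\approx\kappa$. The next lemma makes this precise.

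**Lemma 2.** *Fix $\gamma>0$. As $\ell\to\infty$, there are an even integer $k=\kappa+O(1)$, a family $\mathcal A$ of $D=e^{(1+o(1))\ell}$ sets of $k$ integers in $(k^3,e^{\gamma\ell}]$, and $v>0$, such that*
$$k!\prod_{i\in A}\lambda_*i^{-a}\ge v\quad(A\in\mathcal A),\qquad D^av\ge\exp\big[(1+o(1))\,c_\beta\ell^\theta\big].$$

We pair each set in $\mathcal A$ with one index from $(d,2d]$. Given $B_{\le d}$, the teacher's coefficients on the resulting modes are close to Gaussian. A student with limited information cannot predict them.

**Lemma 3.** *Fix $\delta\in(0,1)$. For every $M\ge1$ and real $R\ge1$, with $m_R=\min(M,R)$, there is an integer $d\in[R/m_R,\;CR/\sqrt{m_R}\,]$ with the following property. If $N\ge2d$ and the labels, exact or noisy, satisfy $\mathcal I_d\le R$, then every student has*
$$\langle\epsilon_g\rangle\ge c\,R^{-\beta}e^{(1-\delta)\Psi(m_R)}.$$

These two lemmas are proved in Appendices A.2 and A.3.

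### 4.3 Scaling with samples and width

**Theorem 1.** *Fix $\beta>0$ and $\delta\in(0,1)$. There are $c,C>0$ such that, for all $M,p\ge1$ and $N\ge Cp$,*
$$\epsilon^*(p,M)\ge c\,p^{-\beta}\,e^{(1-\delta)\Psi(\min(M,p))}.$$

*Proof.* Let $m=\min(M,p)$ and $R=C_1p\log(em)$. Take $d$ from Lemma 3, applied with $\delta/2$. Since $m_R\ge m$, we have $d\le Cp$, so both conditions on $N$ hold. Since $R\ge\max(p,m_R)$, we have $p/d\le pm_R/R\le m$. Lemma 1 gives $\mathcal I_d\le R$, and Lemma 3 gives
$$\epsilon^*\ge c\,(p\log(em))^{-\beta}e^{(1-\delta/2)\Psi(m)}.$$
Finally, $(\log(em))^\beta\le Ce^{\delta\Psi(m)/2}$. ∎

A condition on $N$ is necessary: for $M=1$, one can invert $g$ and recover the teacher from $N$ labels.

## 5 Matching upper bound

### 5.1 Compressing the teacher

For a function of one weight vector $B$ and one input $x$, let
$$\|f\|_{q,r}=\big(\mathbb E_x(\mathbb E_B|f|^r)^{q/r}\big)^{1/q}.$$
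We write $\|\cdot\|_q$ for the $L^q$ norm over all weights and the input.

**Lemma 4.** *Fix an integer $j\ge0$, $\delta>0$ and $q\ge4$. There is $r>2$ such that, for every real $Q\ge1$, one can write $g^{(j)}(B\cdot x)=P_B(x)+\rho_B(x)$, where all $P_B$ lie in one linear space of dimension at most $Q$ and*
$$\|\rho_B\|_{q,r}^2\le CQ^{-\beta}e^{(1+\delta)\Psi(Q)},\qquad\|\rho_B\|_q^2\le CQ^{-\beta}e^{C\Psi(Q)}.$$

When $Q$ is much larger than $M$, it is more efficient to store the leading weights of each neuron and expand only the remainder. This is why the correction saturates at $\Psi(M)$.

**Lemma 5.** *Fix $\delta>0$ and $q\ge4$. For every $M\ge1$ and real $Q\ge1$, with $m_Q=\min(M,Q)$, there is a decomposition $\zeta=\zeta^0+f+\rho$, determined by the teacher weights, such that:*

1. *$\zeta^0$ takes countably many values and has Shannon entropy at most $Q$;*
2. *$f$ lies in a deterministic linear space $V$ of dimension at most $Q$;*
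3. *$\|\rho\|_q^2\le CQ^{-\beta}e^{(1+\delta)\Psi(m_Q)}$ and $\|\zeta-\zeta^0\|_2^2\le CQ^{-\beta}m_Q^{3\beta}$.*

Both lemmas hold for every $\beta>0$ and every $N$. They are proved in Appendices B.1 and B.2.

### 5.2 Scaling of the optimal student

A teacher drawn from the posterior agrees with the true teacher on all training inputs. In Appendix B.3 we combine this fact with Lemma 5, at a range of resolutions $Q$, to compare the two on a new input.

**Theorem 2.** *Fix $0<\beta<1$ and $\delta>0$. There is $C$ such that, for all $M,p,N\ge1$,*
$$\epsilon^*(p,M)\le C\,p^{-\beta}\,e^{(1+\delta)\Psi(\min(M,p))}.$$

For $\beta\ge1$, the proof still gives the tail bound (13), but we do not obtain the matching bound in mean square.

## 6 Label noise and kernel methods

### 6.1 Label noise

Let $\epsilon^*_\tau$ be the optimal mean error when independent $\mathcal N(0,\tau^2)$ noise is added to the training labels. The error is still measured against $\zeta$.

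**Theorem 3.** *Fix $\beta,\tau>0$ and $\delta\in(0,1)$, and put $\bar m=\min(M,p^{1/(1+\beta)})$. For all $M,p\ge1$ and $N\ge Cp$,*
$$c\,p^{-\frac\beta{1+\beta}}\,e^{\frac{1-\delta}{1+\beta}\Psi(\bar m)}\le\epsilon^*_\tau(p,M)\le C\log(ep)\,p^{-\frac\beta{1+\beta}}\,e^{\frac{1+\delta}{1+\beta}\Psi(\bar m)}.$$

The exponent that Worschech and Rosenow obtain from exact labels is therefore the best possible one for noisy labels.

### 6.2 Kernel methods

For every $M$, the covariance of the teacher is the arcsine kernel (Williams, 1997),
$$\mathcal K(x,x')=\frac2\pi\arcsin\frac{x\cdot x'}{\sqrt{(1+|x|^2)(1+|x'|^2)}} .$$
Let $\Lambda_1\ge\Lambda_2\ge\dots$ be its eigenvalues under the input distribution. Call a student *linear* if it depends linearly on the labels, with arbitrary dependence on the inputs. This includes kernel ridge regression with any kernel and ridge chosen independently of the labels.

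**Theorem 4.** *(i) For every $\beta>0$, as $j\to\infty$ with $N\ge j$,*
$$\Lambda_j=j^{-1-\beta}e^{(1+o(1))\Psi(j)}.$$
*(ii) For $0<\beta<1$ and exact labels, as $p\to\infty$ with $N\ge2p$, the smallest mean error of a linear student is $p^{-\beta}e^{(1+o(1))\Psi(p)}$, for every $M$. Minimum-norm interpolation with $\mathcal K$ attains it.*

For $\beta<1$ and $N/p\to\infty$, the optimal student thus improves on the best linear one by the factor
$$\exp\big[\Psi(p)-\Psi(\min(M,p))+o(\Psi(p))\big].$$
This factor diverges when $M\le p^{1-\varepsilon}$, but it is always $p^{o(1)}$. Theorems 3 and 4 are proved in Appendix C.

## 7 Conclusion

For error-function committee machines on Gaussian power-law data of sufficiently large dimension, exact labels allow no exponent better than $\beta$. For $\beta<1$ this exponent is attained, and the logarithm of the optimal amplitude is asymptotic to $c_\beta(\log\min(M,p))^{(1+\beta)/(1+2\beta)}$. A pure power law then holds, up to constants, at each fixed width, but not uniformly in the width. Label noise reduces the optimal exponent to $\beta/(1+\beta)$.

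Two questions remain open. We have not matched Theorem 1 in mean square for $\beta\ge1$. We also do not know whether an efficient algorithm attains the optimal amplitude for $1\ll M\ll p$.

## Appendix A. Lower bound

### A.1 Information in exact labels

*Proof of Lemma 1.* Put $\bar d=\max(d,p)$. For $2\bar d<i\le4\bar d$, let $b_i=M^{-1/2}\sum_nB_{ni}$. Let $\mathcal R$ consist of the residuals $B_{ni}-b_i/\sqrt M$ in this block and all weights outside it. Then $b$ is standard Gaussian and independent of $(X,\mathcal R)$. Since $\mathcal R$ contains $B_{\le2d}$,
$$\mathcal I_d\le h(Y\mid X,B_{\le d})-h(Y\mid X,\mathcal R),\tag{5}$$
where $h$ denotes differential entropy.

For the first term, let $\zeta_{\le d}$ be the teacher with all coordinates beyond $d$ set to zero. At fixed $x$, the summands of $\zeta-\zeta_{\le d}$ are independent and centered. As $g$ is 1-Lipschitz,
$$\mathbb E(\zeta-\zeta_{\le d})^2\le\sum_{i>d}\lambda_i\le Cd^{-\beta}.$$
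The Gaussian maximizes entropy at a given second moment, so
$$h(Y\mid X,B_{\le d})\le-\tfrac{\beta p}2\log d+Cp .$$

For the second term, put $T^\mu=\sum_ib_ix_i^\mu$. Given $(X,\mathcal R)$, we have $Y^\mu=\Phi_\mu(T^\mu)$, where $\Phi_\mu$ is smooth and strictly increasing, with
$$\Phi_\mu'(T^\mu)=\frac1M\sum_ng'(B_n\cdot x^\mu).$$
Concavity of the logarithm gives
$$\mathbb E\log\Phi_\mu'(T^\mu)\ge\mathbb E\log g'(B_1\cdot x)=\tfrac12\log\tfrac2\pi-\tfrac12 .$$

Given $X$, the vector $T$ is Gaussian with covariance at least $\lambda_{4\bar d}W$, where $W$ is a $p\times p$ Wishart matrix with $2\bar d$ degrees of freedom. Its determinant is distributed as a product of $p$ chi-square variables, each with at least $\bar d$ degrees of freedom. Concavity also gives $\mathbb E\log\chi^2_k\ge\log k+\mathbb E\log\chi_1^2$. By a change of variables,
$$h(Y\mid X,\mathcal R)=h(T\mid X)+\sum_\mu\mathbb E\log\Phi'_\mu(T^\mu)\ge-\tfrac{\beta p}2\log\bar d-Cp .$$
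Insert both bounds into (5). ∎

### A.2 Counting non-linear modes

*Proof of Lemma 2.* Let $k$ be an even integer nearest to $\kappa$, and put $\eta=k/\ell$. Draw $i_1,\dots,i_k$ independently from the integers in $(k^3,e^{\gamma\ell}]$, with probabilities $i^{-1-\eta}/Z$.

We have $\eta\log k\to0$ and $\eta\gamma\ell\to\infty$. Comparison with integrals shows that $Z=(1+o(1))/\eta$, and that the first two moments of $\eta\log i_1$ tend to $1$ and $2$. By Chebyshev's inequality, $\sum_j\log i_j=(1+o(1))\ell$ with probability tending to one. The probability of a repeated index is at most $k^2\cdot k^{-3}/Z\to0$.

By the pigeonhole principle, there is an integer $\ell'=(1+o(1))\ell$ such that, with probability at least $1/\ell$, the indices are distinct and $\ell'\le\sum_j\log i_j<\ell'+1$. Each such tuple has probability at most $Z^{-k}e^{-(1+\eta)\ell'}$. The number of underlying sets is therefore at least
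$$D:=\Big\lceil\frac{Z^ke^{(1+\eta)\ell'}}{\ell\,k!}\Big\rceil=e^{\ell'+o(k)}\frac{\ell^k}{(k!)^2}=e^{(1+o(1))\ell}.$$
Keep $D$ of them, and take $v=k!\,\lambda_*^ke^{-a(\ell'+1)}$. The first claimed inequality holds by construction. By Stirling's formula,
$$Dv^s=e^{o(k)}\frac{(\lambda_*^s\ell)^k}{(k!)^{2-s}}=e^{o(k)}\Big(\frac{\kappa^k}{k!}\Big)^{2-s}=e^{(2-s+o(1))\kappa}.$$
Raising this to the power $a$ gives the second. ∎

We also need the following estimate. There is $\omega_k=e^{-o(k)}$ such that, for all $N$ and every set $A$ of indices in $(k^3,N]$,
$$\mathbb E\big[(B^A)^2(1+|w|^2)^{-k-1}\big]\ge\omega_k.\tag{6}$$
To prove it, regard $(B^A)^2$ as a probability density. Under the new measure the coordinates remain independent. Those outside $A$ are standard, and those in $A$ have second moment $3$.

Fix $\varepsilon>0$, and choose $i_*$ with $3\sum_{i>i_*}i^{-a}\le\varepsilon/2$. By Markov's inequality, $\sum_{i>i_*}w_i^2\le\varepsilon$ with probability at least $1/2$. If $k^3\ge i_*$, the independent event $\max_{i\le i_*}B_i^2\le\varepsilon$ has probability bounded below in terms of $\varepsilon$. On both events, $|w|^2\le2\varepsilon$. The expectation is thus at least $c(\varepsilon)(1+2\varepsilon)^{-k-1}$. Since $\varepsilon$ is arbitrary, (6) follows.

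### A.3 From information to generalization error

*Proof of Lemma 3.* Let $k$ be even, and let $\mathcal A$ be a family of $D$ sets of $k$ indices in $[1,d]$ with $k!\lambda^A\ge v$. Assume $dD\ge R$. We choose these parameters in Steps 3 and 4.

**Step 1: Projection.** The functions $z^Az_i$, for $A\in\mathcal A$ and $d<i\le2d$, are orthonormal. By (3),
$$\mathbb E_z[\zeta\,z^Az_i]=g^{(k+1)}(0)\sqrt{\lambda^A\lambda_i}\;U_{A,i},\qquad U_{A,i}=\frac1{\sqrt M}\sum_n\frac{B_n^AB_{ni}}{(1+|w_n|^2)^{(k+1)/2}}.\tag{7}$$
Define $\hat U$ from the student's coefficients in the same way. Bessel's inequality and (4) give
$$2\epsilon_g\ge\frac{v\lambda_{2d}}{2(k+1)}\,\|\hat U-U\|_F^2.\tag{8}$$

Let $U'$ be obtained from $U$ by replacing $|w_n|^2$ with $|w_{n,\le d}|^2$. This changes the factor $(1+|w_n|^2)^{-(k+1)/2}$ by at most $(k+1)\sum_{l>d}\lambda_lB_{nl}^2$. The summands of $U_{A,i}-U'_{A,i}$ are independent and odd in $B_{ni}$. Hence
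$$\mathbb E\|U-U'\|_F^2\le C\,dD\,(k+1)^2d^{-2\beta}.\tag{9}$$

**Step 2: Gaussian estimation.** Given $B_{\le d}$, the $d$ columns of $U'$ are independent centered Gaussian vectors, determined by $B_{(d,2d]}$. Their covariance is
$$\Gamma=\frac1M\sum_n\phi_n\phi_n^\top,\qquad\phi_{n,A}=\frac{B_n^A}{(1+|w_{n,\le d}|^2)^{(k+1)/2}}.$$
Suppose that, for some $\omega>0$:

(a) with probability at least $1/2$, the matrix $\Gamma$ has at least $D/2$ eigenvalues of size at least $\omega/2$;

(b) $(k+1)^2d^{-2\beta}\le c_0\,\omega$, for a sufficiently small constant $c_0$.

The inputs are independent of the weights, and $\mathcal I_d\le R$. By Markov's inequality, with probability at least $3/4$ over the value of $B_{\le d}$, the conditional information between $B_{(d,2d]}$ and $(X,Y)$ is at most $4R$. Fix a value for which this event and the event in (a) both hold. Such values have probability at least $1/4$.

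In suitable orthonormal coordinates, $U'$ then contains $n_0\ge dD/2\ge R/2$ independent Gaussians of variance at least $\omega/2$. Their entropy given the data is at least $\frac{n_0}2\log(\pi e\omega)-4R$. It is also at most $\frac{n_0}2\log(2\pi e\,E/n_0)$, where $E$ is the total mean squared error of any estimate. Thus $E\ge\frac12n_0\omega e^{-16}$.

It follows that $\mathbb E\|\hat U-U'\|_F^2\ge c\,dD\omega$. By (9) and (b), the same holds for $U$, with a smaller constant. Now (8) yields
$$\langle\epsilon_g\rangle\ge\frac{c\,\omega}{k+1}\,(dD)^{-\beta}\,D^av.\tag{10}$$

**Step 3: Large $m_R$.** Fix $\gamma\in(0,1/8)$ with $(1-2\gamma)^\theta>1-\delta$. Apply Lemma 2 with $\ell=(1-2\gamma)\log m_R$, and set $d=\lceil R/D\rceil$ and $\omega=\omega_k$. Then $D=m_R^{1-2\gamma+o(1)}$. For large $m_R$, the integer $d$ lies in the stated interval and $d\ge m_R^\gamma$. In particular, all sets of $\mathcal A$ lie in $[1,d]$, and (b) holds.

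By the sign symmetry of each coordinate, $\mathbb E\Gamma$ is diagonal. Its diagonal entries are at least $\omega$, by (6). Moreover,
$$\mathbb E\|\Gamma-\mathbb E\Gamma\|_F^2\le3^kD^2/M .$$
If more than $D/2$ eigenvalues of $\Gamma$ are below $\omega/2$, then $\|\Gamma-\mathbb E\Gamma\|_F^2\ge D\omega^2/8$. This has probability at most $8\cdot3^kD/(M\omega^2)\le m_R^{-2\gamma+o(1)}$, so (a) holds.

Since $dD\le2R$, Eq. (10) and Lemma 2 give
$$\langle\epsilon_g\rangle\ge R^{-\beta}\exp\big[(1+o(1))(1-2\gamma)^\theta\,\Psi(m_R)\big].$$
All error terms depend only on $m_R$. This proves the lemma once $m_R$ exceeds a constant.

**Step 4: Bounded $m_R$.** Take $k=0$, $\mathcal A=\{\emptyset\}$, $v=1$, $\omega=2/3$ and $d=\lceil C_0R\rceil$. By Jensen's and Markov's inequalities, with probability at least $1/2$,
$$\Gamma\ge\Big(1+\frac1M\sum_n|w_n|^2\Big)^{-1}\ge\frac13 .$$
This is (a), and (b) holds for a large constant $C_0$. Eq. (10) gives $\langle\epsilon_g\rangle\ge cR^{-\beta}$, which suffices because $m_R$ is bounded. ∎

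## Appendix B. Upper bound

We use four standard inequalities (Janson, 1997; Boucheron et al., 2013; Anthony & Shawe-Taylor, 1993).

- *Hypercontractivity.* For $r\ge2$, $\;\|\sum_\nu c_\nu h_\nu\|_r^2\le\sum_\nu(r-1)^{|\nu|}c_\nu^2$.
- *Bernstein.* For $r\ge2$, $\;\|\sum_ic_i(z_i^2-1)\|_r\le C(\sqrt r\,|c|_2+r|c|_\infty)$, with an absolute constant $C$.
- *Rosenthal.* For independent centered $\xi_n$ and $q\ge2$, $\;\mathbb E|\sum\xi_n|^q\le C_q\big[(\sum\mathbb E\xi_n^2)^{q/2}+\sum\mathbb E|\xi_n|^q\big]$.
- *Relative VC bound.* Let a class of sets have VC dimension at most $Q\in[1,p]$, and let $\hat P$ be the empirical measure of $p$ independent draws from $P$. With probability at least $1-e^{-u}$, every set $S$ in the class satisfies $P(S)\le2\hat P(S)+C(Q\log(ep/Q)+u)/p$.

Hoeffding's inequality also gives $\Pr(|\zeta(x)|>y)\le2e^{-y^2/2}$ for every $M$.

### B.1 One neuron

*Proof of Lemma 4.* For bounded $Q$, take $P_B=0$. Otherwise, we build an approximation at a large scale $\ell$, and relate $\ell$ to $Q$ at the end. Call a quantity *negligible* if it is $O(e^{-K\ell})$ for every fixed $K$. Let $2\le r\le q$ be fixed. The construction does not depend on $r$.

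**Step 1: Separating the leading directions.** Since $s(2-s)<1$, we can fix $\vartheta\in(s,\theta)$. Put $i_0=\lceil\ell^\vartheta\rceil$, and split $x=(x',x'')$ and $B=(B',B'')$ after coordinate $i_0$. Let $\mathcal G$ be the event
$$|x'|\le\ell,\qquad|x''|^2\le1/\log\ell,\qquad|B'|\le\ell .$$
The first and third conditions fail with probability at most $e^{-c\ell^2}$. Also $\mathbb E\exp(i_0^a|x''|^2/4)\le e^{Ci_0}$ and $a\vartheta>1$, so the second fails with negligible probability.

We set $P_B(x)=0$ outside $\mathcal G$. This has negligible cost, since $g^{(j)}$ is bounded. The indicator of $\mathcal G$ is a function of $x$ times a function of $B'$.

On $\mathcal G$, apply (3) with $y=B'\cdot x'$, $v=x''$ and $G=B''$. By (4), the coefficient of $h_\nu(B'')$, with $|\nu|=k$, has square at most
$$(k+j)^j\,\frac{k!}{\nu!}\,\lambda^\nu z^{2\nu}.$$
By hypercontractivity, the terms with $k>\ell$ have squared $L^r(B'')$ norm at most $\sum_{k>\ell}(k+j)^j((r-1)|x''|^2)^k$. This is negligible.

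**Step 2: The approximation.** We retain the multi-indices, supported beyond $i_0$, in
$$\mathcal S=\{\nu:\ |\nu|\le\ell,\ \ |\nu|!\,\lambda^\nu\ge e^{-a\ell}\}.$$
In each retained term, replace $g^{(j+k)}$ by its Taylor polynomial at zero of degree less than $k_1=\lceil\ell^5\rceil$. Since $|y/\varsigma|\le\ell^2$, Eq. (4) bounds the change by
$$\sqrt{(j+k+k_1)!}\;\frac{\ell^{2k_1}}{k_1!}\le\sqrt{(j+k)!}\;\Big(\frac{4e\ell^4}{k_1}\Big)^{k_1/2}.$$
The last factor is negligible, and $\sum_k(k+j)^j((r-1)|x''|^2)^k\le C$. The total change is therefore negligible.

This defines $P_B$. It lies in the span of the functions $\varsigma^{-j-|\nu|-|\nu'|}(x')^{\nu'}(x'')^\nu$, with $\nu\in\mathcal S$ and $|\nu'|<k_1$, each multiplied by the indicator in $x$. As $\vartheta<\theta$, the dimension is at most $k_1^{i_0}|\mathcal S|=e^{o(\kappa)}|\mathcal S|$.

**Step 3: Counting retained and discarded modes.** Put $\eta=\kappa/\ell$ and $t=s(1+\eta)<1$, and define
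$$Z=\sum_{i>i_0}\lambda_i^tz_i^2,\qquad F(u)=\sum_{0\le k\le\ell}\frac{(uZ)^k}{(k!)^{1-t}}.$$
For $\nu\notin\mathcal S$ with $|\nu|=k\le\ell$, we have $k!\lambda^\nu\le e^{-a\ell(1-t)}(k!\lambda^\nu)^t$. For $\nu\in\mathcal S$, we have $1\le e^{a\ell t}(k!\lambda^\nu)^t$. The multinomial theorem and $\mathbb Ez^{2\nu}\ge\nu!$ now give
$$\sum_{\nu\notin\mathcal S,\ |\nu|\le\ell}u^{|\nu|}\frac{|\nu|!}{\nu!}\lambda^\nu z^{2\nu}\le e^{-\beta\ell+\kappa}F(u),\qquad|\mathcal S|\le e^{\ell+\kappa}\,\mathbb EF(1).\tag{11}$$

We claim that, for fixed $u\ge1$,
$$\|F(u)\|_q\le\exp\Big[\big((1-s)u^{1/(1-s)}+o(1)\big)\kappa\Big].\tag{12}$$
If $N\le i_0$, then $Z=0$ and there is nothing to prove. Otherwise $\lambda_1=(1+o(1))\lambda_*$, so
$$\mathbb EZ\le\lambda_1^s/\eta=(1+o(1))\kappa^{1-s}.$$
Since $\lambda_i^t\le1/i$, Bernstein's inequality gives $\|Z\|_{qk}\le\mathbb EZ+C(1+k/i_0)$.

For $1\le k\le\ell$, we have $k/i_0\le k^{1-s}\ell^{s-\vartheta}=o(k^{1-s})$. We also have $(k!)^{1-t}\ge(k!)^{1-s}\ell^{-k\eta}$, where $\ell^\eta\to1$. Fix $\varepsilon>0$, and use $\alpha+\alpha'\le\max\{(1+\varepsilon)\alpha,(1+1/\varepsilon)\alpha'\}$ and $k!\ge(k/e)^k$. For large $\ell$, the $k$-th term of $F(u)$ has $L^q$ norm at most
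$$\Big(\frac{y_*^k}{k!}\Big)^{1-s}+2^{-k}\le e^{(1-s)y_*}+1,\qquad y_*=\big((1+2\varepsilon)u\big)^{1/(1-s)}\kappa .$$
There are at most $\ell+1=e^{o(\kappa)}$ terms, and $\varepsilon$ is arbitrary. This proves (12).

**Step 4: Choosing the scale.** By hypercontractivity, (11) and (12), the dimension is at most $e^{\ell+(2-s+o(1))\kappa}$, and
$$\|\rho_B\|_{q,r}^2\le\exp\Big[-\beta\ell+\big(1+(1-s)(r-1)^{1/(1-s)}+o(1)\big)\kappa\Big].$$
For a small fixed $\varepsilon>0$, choose $\ell$ with $\ell+(2-s+\varepsilon)\kappa=\log Q$. For large $Q$, the dimension is at most $Q$, and the bound becomes
$$Q^{-\beta}\exp\Big[\big(\beta(2-s+\varepsilon)+1+(1-s)(r-1)^{1/(1-s)}+o(1)\big)\kappa\Big].$$
As $\varepsilon\to0$ and $r\to2$, the coefficient of $\kappa$ tends to $a(2-s)$. Moreover $a(2-s)\kappa\le\Psi(Q)$. This gives the first inequality of the lemma. Taking $r=q$ gives the second. ∎

### B.2 The whole teacher

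*Proof of Lemma 5.* Fix a small $\varepsilon\in(0,1)$, and let $J=\lceil1+1/\varepsilon\rceil$ and $\Xi=(\log(em_Q))^J$. We construct a decomposition with entropy and dimension at most $C\Xi Q$, and with
$$\|\rho\|_q^2\le C\,\Xi^2Q^{-\beta}e^{(1+\varepsilon)^2\Psi(m_Q)},\qquad\|\zeta-\zeta^0\|_2^2\le CQ^{-\beta}m_Q^{2\beta}.$$
The lemma follows by applying this with $Q/(C\Xi)$ in place of $Q$, since each fixed power of $\Xi$ is $O(e^{\varepsilon\Psi(m_Q)})$ and $O(m_Q^\beta)$. If $Q/(C\Xi)<1$, then $Q$ is bounded and we take $\rho=\zeta$.

We approximate each neuron separately. If the single-neuron remainder $\rho_B$ is odd in $B$, Rosenthal's inequality at fixed $x$ gives
$$\Big\|\frac1{\sqrt M}\sum_n\rho_{B_n}\Big\|_q^2\le C\big(\|\rho_B\|_{q,2}^2+M^{-1/2}\|\rho_B\|_q^2\big).$$
The functions approximated below are odd in $B$. Replacing each approximant by its odd part makes the remainder odd without increasing its norms. Since $M^{-1/2}e^{C\Psi(M)}$ is bounded, a loss of $e^{C\Psi(M)}$ in $\|\rho_B\|_q^2$ is harmless.

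**Case 1: $Q\le M^{1+\varepsilon}$.** Take $\zeta^0=0$ and apply Lemma 4 with $j=0$. The required bounds follow from $\Psi(Q)\le(1+\varepsilon)\Psi(m_Q)$, $\;Q\le m_Q^2$ and $\|\zeta\|_2\le1$.

**Case 2: $Q>M^{1+\varepsilon}$.** Here $m_Q=M$. Let $d=\lceil Q/M\rceil$, so that $d^J\ge Q$ and $Md\le2Q$. Define $w^0$ by rounding $w_i$ toward zero to a multiple of $d^{-a/2}$ for $i\le d$, and setting the other coordinates to zero. Put
$$\zeta^0=M^{-1/2}\sum_ng(w_n^0\cdot z).$$
The integer $d^{a/2}w_i^0$ has mean absolute value at most $(d/i)^{a/2}$. Its entropy is therefore at most $C+\frac a2\log(d/i)$. Summing over coordinates and neurons gives entropy at most $CMd\le CQ$.

Write $\Delta=(w-w^0)\cdot z=\sum_{b\ge0}\Delta_b$. Here $\Delta_0$ contains the indices $i\le d$, and $\Delta_b$ contains those in $(2^{b-1}d,2^bd]$. Conditioning on $w$ shows that, for each fixed $q'$,
$$\|\Delta_b\|_{q'}\le C(2^bd)^{-\beta/2}.$$
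In particular $\|\zeta-\zeta^0\|_2^2\le Cd^{-\beta}\le CQ^{-\beta}M^\beta$. By Taylor's theorem,
$$g(w\cdot z)-g(w^0\cdot z)=-\sum_{j=1}^{J-1}\frac{(-\Delta)^j}{j!}\,g^{(j)}(w\cdot z)+O(|\Delta|^J).$$
The last term has $L^q$ norm at most $Cd^{-\beta J/2}\le CQ^{-\beta/2}$.

Expand each $\Delta^j$ into products $\Pi=\Delta_{b_1}\cdots\Delta_{b_j}$, and put $S_\Pi=d^j2^{b_1+\dots+b_j}$. As a function of $z$, the product $\Pi$ lies in a deterministic space of dimension at most $S_\Pi$. It satisfies $\|\Pi\|_{q'}\le CS_\Pi^{-\beta/2}$ for each fixed $q'$. Note also that $S_\Pi\ge2^{b_1+\dots+b_j}Q/M$.

We put all terms with $S_\Pi>Q$ into the remainder. Their $L^q$ norms sum to at most
$$CQ^{-\beta/2}\sum_{l\ge0}(l+1)^{J-1}\min\big\{1,(M/2^l)^{\beta/2}\big\}\le C\,\Xi\,Q^{-\beta/2}.$$

There are at most $C\Xi$ terms with $S_\Pi\le Q$. In each, replace $g^{(j)}(w\cdot z)$ by its approximant from Lemma 4, with dimension $Q/S_\Pi\in[1,M]$ and exponent $2q$. The resulting product lies in a deterministic space of dimension at most $Q$. If $\tilde\rho_B$ is the remainder from Lemma 4, Hölder's inequality with a large fixed $q'$ gives
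$$\|\tilde\rho_B\Pi\|_{q,2}^2\le\|\tilde\rho_B\|_{2q,r}^2\|\Pi\|_{q'}^2\le CQ^{-\beta}e^{(1+\varepsilon)\Psi(M)},\qquad\|\tilde\rho_B\Pi\|_q^2\le CQ^{-\beta}e^{C\Psi(M)}.$$
Summing over the terms, and then over the neurons, completes the construction. ∎

### B.3 Generalization from exact labels

*Proof of Theorem 2.* Draw a second set of teacher weights from the posterior, independently of the first given $(X,Y)$. Denote its quantities by primes. Jointly with $X$, these weights have the same law as the true ones. Also $\zeta'=\zeta$ on all training inputs. Since the posterior mean is optimal,
$$\epsilon^*=\tfrac14\mathbb E(\zeta(x)-\zeta'(x))^2 .$$

Fix $Q\in[1,p]$ and $y>0$. Decompose both teachers by Lemma 5, and let
$$S=\{x:\ |\zeta^0-\zeta^{0\prime}+f-f'|(x)>2y\}.$$
For fixed values of $\zeta^0$ and $\zeta^{0\prime}$, the possible sets $S$ are unions of two sets defined by affine inequalities in $f-f'\in V$. They form a class of VC dimension at most $CQ$.

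Let $\pi$ be the law of $\zeta^0$. Apply the relative VC bound to each pair of values, with failure probability $e^{-u}\pi(\zeta^0)\pi(\zeta^{0\prime})$. Take a union bound and integrate over $u$. Both codes have entropy at most $Q$, so
$$\mathbb EP(S)\le2\,\mathbb E\hat P(S)+C\,\frac Qp\log\frac{ep}Q .$$
If the VC dimension exceeds $p$, this inequality holds trivially for large $C$.

A training input can lie in $S$ only if $|\rho|>y$ or $|\rho'|>y$ there. Hence $\mathbb E\hat P(S)\le2\Pr(|\rho|>y)$. At a test input, $|\zeta-\zeta'|>4y$ requires $x\in S$, or $|\rho|>y$, or $|\rho'|>y$. Therefore
$$\Pr(|\zeta-\zeta'|>4y)\le6\Pr(|\rho|>y)+C\,\frac Qp\log\frac{ep}Q .$$

Let $e_p=p^{-\beta}e^{(1+\delta)\Psi(\min(M,p))}$. Fix $0<\chi<1/\beta$, and take $q\ge4$ with $(1-\beta\chi)q/2\ge\chi$. For $1\le u\le p^{1/\chi}$, choose $Q=pu^{-\chi}$ and $y^2=ue_p$. Lemma 5 gives $\|\rho\|_q^2\le Cu^{\beta\chi}e_p$. By Markov's inequality,
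$$\Pr\big((\zeta-\zeta')^2>16\,u\,e_p\big)\le C\,u^{-\chi}\log(eu),\qquad1\le u\le p^{1/\chi}.\tag{13}$$
This holds for every $\beta>0$.

For $\beta<1$, choose $\chi>1$. Integrating (13) gives
$$\mathbb E\min\{(\zeta-\zeta')^2,\,16p^{1/\chi}e_p\}\le Ce_p .$$
The truncation is active with probability at most $C\log(ep)/p$. All moments of $\zeta$ are bounded uniformly in $M$. Since $\beta<1$, Hölder's inequality bounds the contribution of this event by $Cp^{-\beta}\le Ce_p$. ∎

## Appendix C. Label noise and kernel methods

### C.1 Label noise

*Proof of Theorem 3.* Apply Lemma 5 with a small $\varepsilon$ in place of $\delta$, and with $Q=p^se^{s\Psi(\bar m)}$. Then $\bar m\le m_Q\le\bar m\,e^{\Psi(\bar m)}$ and $pQ^{-a}=e^{-\Psi(\bar m)}$.

Write $B$ for all teacher weights and $\tau G$ for the noise vector. By the chain rule,
$$I(B;Y\mid X)\le H(\zeta^0)+h\big(Y-\zeta^0(X)\mid X\big)-h(\tau G).$$
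Given $X$, the values of functions in $V$ form a subspace of $\mathbb R^p$ of dimension at most $Q$. Apply the Gaussian entropy bound separately on this subspace and on its orthogonal complement. On the complement, only $\rho$ and the noise contribute. Jensen's inequality gives
$$I(B;Y\mid X)\le Q+\frac Q2\log\Big(1+\frac{p\,\|\zeta-\zeta^0\|_2^2}{Q\tau^2}\Big)+\frac{p\,\|\rho\|_2^2}{2\tau^2}\le CQe^{2\varepsilon\Psi(\bar m)}=:R .$$

For the lower bound, note that $\mathcal I_d\le I(B;Y\mid X)\le R\le Cp$ and $m_R\ge\bar m$. Lemma 3 and $1-\beta s=s$ give
$$\epsilon_\tau^*\ge c\,p^{-\beta s}\,e^{(s-(1+2\beta)\varepsilon)\Psi(\bar m)}.$$

For the upper bound, the chain rule provides $p'<p$ such that label $p'+1$ carries information at most $R/p$, given its input and the first $p'$ examples. Let $\zeta'$ be a posterior draw given those examples. This information is the mean Kullback–Leibler divergence of $\mathcal N(\zeta(x),\tau^2)$ from the predictive distribution. The same is true with $\zeta'$ in place of $\zeta$.

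The divergence dominates the squared Hellinger distance, so the triangle inequality gives
$$2\,\mathbb E\big[1-e^{-(\zeta-\zeta')^2/8\tau^2}\big]\le4R/p .$$
Hence $\mathbb E\min\{(\zeta-\zeta')^2,1\}\le CR/p$. By Hoeffding's inequality, values of $(\zeta-\zeta')^2$ above $C\log(ep)$ contribute at most $C/p$ to its mean. Additional examples cannot increase the optimal error, so
$$\epsilon_\tau^*\le C\log(ep)\,R/p\le C\log(ep)\,p^{-\beta s}e^{(s+2\varepsilon)\Psi(\bar m)}.$$
Taking $\varepsilon$ small proves both bounds. ∎

### C.2 Kernel methods

*Proof of Theorem 4.* (i) The mean squared distance of $g(B\cdot x)$ from a fixed space of dimension at most $Q$ is at least $\sum_{i>Q}\Lambda_i$. Apply Lemma 4 to $g$ itself, with $Q=j/2$. This gives $\Lambda_j\le Cj^{-a}e^{(1+\delta)\Psi(j)}$ for each fixed $\delta>0$.

For the reverse bound, apply Lemma 2 with $\ell=(1-2\gamma)\log j$, and put $d=\lceil j/D\rceil$. For large $j$, we have $e^{\gamma\ell}\le d\le N/2$. The $dD\ge j$ coefficients in (7) are uncorrelated, by sign symmetry. By (4) and (6), each has variance at least $v\lambda_{2d}\,\omega_k/(2(k+1))$. The min-max principle gives
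$$\Lambda_j\ge j^{-a}D^av\,e^{-o(k)}\ge j^{-a}\exp\big[(1+o(1))(1-2\gamma)^\theta\,\Psi(j)\big].$$
Since $\gamma$ and $\delta$ can be arbitrarily small, (i) follows.

(ii) Given the inputs and its own randomness, a linear student lies in a space of dimension at most $p$ that is independent of the teacher. Thus $2\langle\epsilon_g\rangle\ge\sum_{j>p}\Lambda_j\ge p\Lambda_{2p}$, and (i) gives the lower bound.

The mean error of a linear student depends only on the teacher's covariance. We may therefore replace the teacher by the centered Gaussian process with covariance $\mathcal K$. For this process, minimum-norm interpolation is the posterior mean, and hence is optimal.

Represent the process as $\int g(B\cdot x)\,W(\mathrm dB)$, where $W$ is Gaussian white noise whose intensity is the law of $B$. Integrate the decomposition of Lemma 4 against $W$. At fixed $x$, the remainder is Gaussian with variance $\mathbb E_B\rho_B(x)^2$, so its $L^q$ norm is at most $C\|\rho_B\|_{q,2}$. This is a decomposition as in Lemma 5, with $\zeta^0=0$ and $m_Q=Q$. The process also has uniformly bounded moments. The argument of Appendix B.3 applies unchanged and gives mean error at most $Cp^{-\beta}e^{(1+\delta)\Psi(p)}$ for each fixed $\delta>0$. ∎
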